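# A Short Proof of the Regret Bound for Mixtures of Linear Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor can test a robust stochastic model by betting against its predictions. Kurečka, Andriushchenko, Češka, Paoletti and Novotný recently proposed betting with a Gaussian mixture of log-linear rules. They showed that its regret is logarithmic on every trajectory, so that its detection time is asymptotically optimal among such rules. Their proof rests on an explicit formula for the reverse information projection (RIPr), five auxiliary lemmas and the Donsker–Varadhan formula. We give a self-contained proof with a single lemma, which compares two projections by exchanging probability mass between two outcomes. The proof covers the full theorem and slightly improves its constant. It also extends the RIPr case from interval models to submodular ones, including total variation balls.

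## 1 Introduction

*Monitoring by Betting.* A guarantee derived from a stochastic model is useful only while the environment follows that model. A betting monitor checks this at runtime. It places bets that are fair under every distribution the model admits, and it raises an alarm once its wealth reaches $1/\alpha$. By Ville's inequality [12], a false alarm has probability at most $\alpha$.

*Learning the Bets.* Which bets are profitable depends on the unknown environment. Kurečka et al. [6] therefore average over a family of *linear monitors* with parameter $\theta\in\mathbb R^d$. Their main performance guarantee [6, Theorem 5 and Corollary 1] says that after $T$ steps this average trails any fixed parameter by only $O(d\log T)$ in log-wealth. It covers *scale* bets on polytopic models and *RIPr* bets on interval models.

*Our Motivation.* The difficulty lies in the RIPr bet, which is defined by an optimisation problem. The proof in [6], the only one we know of, starts from a cited solution of this problem: a clipped vector with an implicit normalising constant that need not be unique. Three lemmas then control the smallest such constant, the clipping, and the softmax gradient. A fourth lemma treats scale bets. A fifth bounds the mixture using the Donsker–Varadhan formula and an auxiliary Gaussian with a tuned variance. We show that a direct argument suffices.

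### 1.1 Our Approach and Contributions

We keep the outline of [6]: nearby parameters earn comparable wealth, and this comparison is integrated over $\theta$. We replace the arguments for both parts.

*Comparing Projections Without Computing Them.* If one projection gives less mass than another to an outcome $x$, it gives more to some outcome $y$. In an interval set, each projection can move towards the other on these two coordinates. Optimality then orders the payoffs at $x$ and $y$, and this is all we need (Lemma 1). No formula for the projection or normalising constant appears, and one estimate covers both constructions.

*Direct Integration.* A standard reflection centres the Gaussian, after which the integral factorises over the coordinates. The inequality $s^2/2\le s$ on $[0,2]$ bounds each factor. We obtain the bound of [6] with $2d/5$ in place of $d/2$ (Theorem 1).

*Scope of the Argument.* The entire proof is in Appendices A.1 and A.2 and uses only elementary calculus. Three supplements play no part in it. We extend the theorem to submodular uncertainty sets (Proposition 1) and show that it fails for RIPr bets on general polytopes (Appendix B). We also record a direct proof of the separate completeness theorem of [6] (Appendix C).

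## 2 Setup and Notation

We use the setting of [6]. Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and let $\Delta(\mathcal X)$ be the set of distributions on $\mathcal X$. The support $\operatorname{supp}(\mathcal U)$ of $\mathcal U\subseteq\Delta(\mathcal X)$ is the union of the supports of its members. Inequalities and ratios of vectors are taken coordinatewise, and $\mathbf 1_x$ is the unit vector at $x$.

A *robust model* $\delta$ maps each history $h_t=(x_0,a_0,\dots,x_t,a_t)$ to a nonempty set $\delta(h_t)\subseteq\Delta(\mathcal X)$ of admitted distributions for $x_{t+1}$. It is *polytopic* if all these sets are convex polytopes. It is an *interval model* if all are *interval sets*, that is, of the form $\Delta(\mathcal X)\cap\prod_x[a_x,b_x]$.

A bet $e\colon\mathcal X\to[0,\infty]$ is *fair* for $\mathcal U$ if $\mathbb E_p[e]\le1$ for all $p\in\mathcal U$, where $0\cdot\infty=0$. A bettor starts with wealth $1$. After $h_t$, the bettor picks a fair bet $e$ for $\delta(h_t)$, and the wealth is multiplied by $e(x_{t+1})$.

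## 3 Bet Constructions

Fix a nonempty polytope $\mathcal U$ with support $S$ and weights $w\in(0,\infty)^{\mathcal X}$. Both constructions pay $\infty$ outside $S$, so we describe them for $x\in S$.

### 3.1 Scale Construction

The scale bet divides the weights by their largest admitted expectation:
$$
\mathcal C^{\mathrm{Sc}}(w,\mathcal U)(x)=\frac{w_x}{\max_{p\in\mathcal U}\mathbb E_p[w]}.
$$

### 3.2 RIPr Construction

Put $q(x)=w_x/\sum_{y\in S}w_y$ for $x\in S$. The *RIPr* of $q$ is the distribution $p\in\mathcal U$ minimising $\mathrm{KL}(q\Vert p)$, or equivalently maximising $\sum_{x\in S}q(x)\log p(x)$. The bet is
$$
\mathcal C^{\mathrm{RIPr}}(w,\mathcal U)(x)=\frac{q(x)}{p(x)}.
$$

This bet is well defined and fair. The continuous function $p\mapsto\prod_{x\in S}p(x)^{q(x)}$ attains its maximum on $\mathcal U$ and is positive at the average of the vertices. Hence a maximiser exists and is positive on $S$. It is unique because the logarithm is strictly concave. Finally, the derivative of the objective at $p$ towards any $r\in\mathcal U$ is $\mathbb E_r[q/p]-1$, which cannot be positive.

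Our one lemma says that a multiplicative bound between two distributions passes to their RIPr bets.

**Lemma 1.** *Let $\mathcal U$ be a nonempty interval set with support $S$. Let $q,q'$ be distributions with support $S$, and let $p,p'$ be their RIPrs onto $\mathcal U$. If $q'\le Kq$ for a constant $K$, then $q'/p'\le K\,q/p$ on $S$.*

## 4 Mixture of Linear Monitors

*Linear monitors.* After history $h_t$, each outcome $x$ has a feature vector $\varphi_{t,x}\in\mathbb R^d$. A parameter $\theta\in\mathbb R^d$ gives weights $w^\theta_{t,x}=\exp\langle\varphi_{t,x},\theta\rangle$. With a construction $\mathcal C$, it earns the wealth
$$
W_T^\theta=\prod_{t=0}^{T-1}\mathcal C\bigl(w_t^\theta,\delta(h_t)\bigr)(x_{t+1}).
$$

*Mixing over parameters.* For $\sigma>0$, the mixture has wealth
$$
W_T^{\mathrm{ML}}=\mathbb E_{\theta\sim\mathcal N(0,\sigma^2I_d)}\bigl[W_T^\theta\bigr].
$$
Its alarm time at level $\alpha\in(0,1)$ is $\tau_\alpha=\inf\{t\ge1:W_t^{\mathrm{ML}}\ge1/\alpha\}$.

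### 4.1 Performance Analysis

The following is [6, Theorem 5], with its last term $d/2$ reduced to $2d/5$.

**Theorem 1.** *Suppose that $\|\varphi_{t,x}\|_\infty\le B$ for all $t$ and $x$, and that either*

1. *$\mathcal C=\mathcal C^{\mathrm{Sc}}$ and $\delta$ is polytopic, or*
2. *$\mathcal C=\mathcal C^{\mathrm{RIPr}}$ and $\delta$ is an interval model.*

*Then on every trajectory, for all $\theta^*\in\mathbb R^d$ and $T\ge1$,*
$$
\log W_T^{\mathrm{ML}}\ \ge\ \log W_T^{\theta^*}-\frac{\|\theta^*\|_2^2}{2\sigma^2}-d\log(1+2BT\sigma)-\frac{2d}{5}.\tag{1}
$$

The loss in (1) is $o(T)$, so the mixture inherits the growth rate of every fixed parameter. This gives the detection-time guarantee [6, Corollary 1].

**Corollary 1.** *In the setting of Theorem 1, suppose that a trajectory satisfies $\liminf_{t\to\infty}\frac1t\log W_t^{\theta^*}\ge g>0$ for some $\theta^*$. Then, on that trajectory,*
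$$
\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)/g}\le1.
$$

Intervals enter the proof only through one exchange of mass, which is also possible in other sets. Call a nonempty set $\mathcal U$ *submodular* if
$$
\mathcal U=\{p\in\Delta(\mathcal X):p(A)\le f(A)\text{ for all }A\subseteq\mathcal X\},
$$
where $f(\varnothing)=0$, $f(\mathcal X)=1$, and $f(A\cup A')+f(A\cap A')\le f(A)+f(A')$ for all $A,A'$. For example, the total variation ball of radius $\rho$ around $\hat p$ has $f(A)=\hat p(A)+\rho$ for $A\ne\varnothing,\mathcal X$.

**Proposition 1.** *Theorem 1 and Corollary 1 also hold for RIPr bets when every $\delta(h_t)$ is submodular.*

## 5 Related Work

*Model monitoring and mixtures.* The monitors and the guarantee reproved here are due to Kurečka et al. [6], whose variational argument adapts that of Kakade and Ng [5]. Our estimate for scale bets and our deduction of the corollary are condensed versions of those in [6]. The reflection we use in place of the variational argument is the classical proof of the Gaussian shift inequality for symmetric sets; see [11, Lemma 5.2]. For the general theory of RIPr bets, see [7, 8].

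*Exchange arguments.* Two-coordinate optimality conditions and simultaneous exchanges are standard in submodular optimisation [3, 9]. In particular, the exchange property proved in Appendix A.3 is classical. The RIPr objective also defines the Eisenberg–Gale markets of Jain and Vazirani [4], where monotonicity in the buyers' budgets is known to be tied to submodularity [1, 4]. Lemma 1 is a statement of the same kind for the prices $q(x)/p(x)$. Our contribution is to use such a comparison for RIPr bets, where it replaces the sensitivity analysis of [6].

*Completeness of betting.* The proof of [6, Theorem 2] invokes the Snell envelope theorem for fork-convex families [10]. Clerico [2] proves a related domination result for conditionally constrained hypotheses. Appendix C writes out the envelope as value iteration on a finitely branching tree, and we claim no new idea there.

## 6 Conclusion

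The regret bound for mixtures of linear monitors follows from one exchange of mass and one Gaussian integral. Because the proof never computes a projection, it also applies to submodular uncertainty sets. Some structure beyond convexity is needed, as Appendix B shows.

## A Proofs

### A.1 Proof of Lemma 1

Fix $x\in S$. If $p'(x)\ge p(x)$, the claim at $x$ is immediate. Otherwise, since $p$ and $p'$ both sum to one, some $y\in S$ has $p'(y)>p(y)$. Put $v=\mathbf 1_y-\mathbf 1_x$. Then
$$
p+sv\in\mathcal U\quad\text{and}\quad p'-sv\in\mathcal U\qquad\text{for all small }s\ge0,\tag{2}
$$
because both vectors sum to one and lie coordinatewise between $p$ and $p'$.

By optimality, $\sum_S q\log(p+sv)$ and $\sum_S q'\log(p'-sv)$ have nonpositive derivatives at $s=0$. That is, $q(y)/p(y)\le q(x)/p(x)$ and $q'(x)/p'(x)\le q'(y)/p'(y)$. Together with $q'(y)\le Kq(y)$ and $p'(y)>p(y)$, this gives
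$$
\frac{q'(x)}{p'(x)}\le\frac{q'(y)}{p'(y)}\le K\,\frac{q(y)}{p(y)}\le K\,\frac{q(x)}{p(x)}.\qquad\square
$$

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* All payoffs are positive. If $x_{t+1}\notin\operatorname{supp}(\delta(h_t))$ for some $t<T$, then $W_T^\theta=\infty$ for every $\theta$, and (1) is trivial. So assume that all realised payoffs are finite.

Replace a parameter $\theta$ by $\theta'$, and put $r=B\|\theta-\theta'\|_1$. In each round, every weight is multiplied by a factor in $[\exp(-r),\exp(r)]$. Hence so are the denominators $\max_{p\in\mathcal U}\mathbb E_p[w]$ and $\sum_{y\in S}w_y$. The scale bet and the distribution $q$ therefore grow by a factor of at most $\exp(2r)$. By Lemma 1, so does the RIPr bet on an interval set. Multiplying over the $T$ rounds gives, in both cases,
$$
W_T^{\theta'}\le\exp\bigl(2BT\|\theta-\theta'\|_1\bigr)\,W_T^\theta.\tag{3}
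$$
In particular, $W_T^\theta$ is continuous in $\theta$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and put $m=\theta^*/\sigma$ and $c=2BT\sigma$. Substituting $\theta=\theta^*+\sigma z$ and applying (3) with $\theta'=\theta^*$ gives
$$
\frac{W_T^{\mathrm{ML}}}{W_T^{\theta^*}}
\ge\int\exp(-c\|z\|_1)\,\gamma(m+z)\,dz
\ge\exp\bigl(-\tfrac12\|m\|_2^2\bigr)\int\exp(-c\|z\|_1)\,\gamma(z)\,dz.
$$
For the second inequality, average the integrand over $z$ and $-z$, and use $\cosh\ge1$ in
$$
\tfrac12\bigl(\gamma(m+z)+\gamma(m-z)\bigr)=\exp\bigl(-\tfrac12\|m\|_2^2\bigr)\,\gamma(z)\cosh\langle m,z\rangle.
$$

The last integral is a product of $d$ equal factors. Since $s^2/2\le s$ on $[0,2]$, each factor is
$$
\sqrt{\tfrac2\pi}\int_0^\infty\exp\bigl(-cs-\tfrac12s^2\bigr)\,ds
\ \ge\ \sqrt{\tfrac2\pi}\int_0^2\exp\bigl(-(1+c)s\bigr)\,ds
\ \ge\ \sqrt{\tfrac2\pi}\;\frac{1-\exp(-2)}{1+c}.
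$$
Finally, $\sqrt{2/\pi}\,(1-\exp(-2))>0.68>\exp(-2/5)$. Taking logarithms proves (1). $\square$

*Proof of Corollary 1.* Fix $0<g'<g$. By (1), we have $\log W_t^{\mathrm{ML}}\ge g't$ for all large $t$. Hence $\tau_\alpha\le\lceil\log(1/\alpha)/g'\rceil$ for all small $\alpha$, and the limit superior is at most $g/g'$. Let $g'\uparrow g$. $\square$

### A.3 Proof of Proposition 1

Let $\mathcal U$ be submodular, and let $p,p'\in\mathcal U$ satisfy $p'(x)<p(x)$. It suffices to find $y$ with $p'(y)>p(y)$ for which (2) holds, since the preceding proofs use nothing else about intervals.

Call a set *$p$-tight* if $p$ and $f$ agree on it. By submodularity, the $p$-tight sets are closed under union and intersection, and they include $\varnothing$ and $\mathcal X$. The same holds for $p'$. Let $A$ be the largest $p$-tight set avoiding $x$, and let $A'$ be the smallest $p'$-tight set containing $x$. Then $D=A'\setminus A$ contains $x$, and
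$$
p(D)\le f(A\cup A')-f(A)\le f(A')-f(A\cap A')\le p'(D).
$$
Since $p'(x)<p(x)$, some $y\in D$ has $p'(y)>p(y)$.

Moving $p$ along $v=\mathbf 1_y-\mathbf 1_x$ adds mass only to sets containing $y$ but not $x$. None of these is $p$-tight, since $y\notin A$. Moving $p'$ along $-v$ adds mass only to sets containing $x$ but not $y$. None of these is $p'$-tight, since $y\in A'$. The coordinates that decrease, $p(x)$ and $p'(y)$, are positive. Hence (2) holds. $\square$

## B Examples

**Example 1 (RIPr bets on a triangle).** For RIPr bets on general polytopes, the regret has no bound in terms of $d,B,T,\sigma,\theta^*$ alone. Take $d=B=T=\sigma=1$ and $\theta^*=0$. Let $\mathcal X$ consist of a state $o$ and two blocks $L,R$ of size $n^2$, with features $0,-1,+1$ respectively. Put $N=2n^2+1$.

Let $v_R$ give mass $1/n$ to $o$ and spread the rest evenly over $R$, and define $v_L$ likewise. Let $\mathcal U$ be the convex hull of $v_L$, $v_R$ and the uniform distribution. Suppose that $x_1=o$. For $\theta=0$, the distribution $q$ is uniform and lies in $\mathcal U$, so $W_1^0=1$.

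Now fix $\theta>0$, and let $\lambda$ be the total coefficient of $v_L$ and $v_R$ in the RIPr $p$ of $q$. Both $p$ and $q$ are constant on $R$, so fairness under $v_R$ gives
$$
(1-1/n)\,q(R)\le p(R)\le\tfrac12+\lambda.
$$
As $n\to\infty$, we have $q(R)\to\exp(\theta)/(2\cosh\theta)>1/2$, so $\liminf\lambda>0$. Moreover, $q(o)\le1/N$ and $p(o)\ge\max\{1/N,\lambda/n\}$. Hence $W_1^\theta=q(o)/p(o)$ is at most $1$ and tends to $0$. The case $\theta<0$ is symmetric. By dominated convergence $W_1^{\mathrm{ML}}\to0$, so the regret tends to infinity.

## C Completeness of Betting Monitors

A process is *consistent* with $\delta$ if, after every history $h_t$ of positive probability, its next-state distribution lies in $\delta(h_t)$. Such histories are also called consistent. A *monitor* $\nu$ maps each sequence $\eta=(x_0,a_0,\dots,x_t)$ to $\{0,1\}$, where $1$ is an alarm. It is *$\alpha$-valid* if, under every consistent process, it ever raises an alarm with probability at most $\alpha$.

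**Theorem 2 ([6, Theorem 2]).** *For every $\alpha$-valid monitor $\nu$ of a polytopic model, there are fair bets whose wealth is at least $1/\alpha$ whenever $\nu$ raises an alarm on a consistent history.*

*Proof.* Put $V_0=\nu$ and
$$
V_{n+1}(\eta)=\max\Bigl\{\nu(\eta),\ \max_{a\in\mathcal A}\ \max_{p\in\delta(\eta a)}\sum_xp(x)V_n(\eta ax)\Bigr\}.
$$
By induction, $V_n$ is nondecreasing in $n$, and $V_n(\eta)$ is the probability of an alarm at $\eta$ or within $n$ further steps under the maximising choices. Started at $x_0$ and continued arbitrarily within the model, these choices form a consistent process. Hence $V_n(x_0)\le\alpha$. The limit $V$ thus satisfies $\nu\le V\le1$, $V(x_0)\le\alpha$, and
$$
\sum_xp(x)V(\eta ax)\le V(\eta)\qquad\text{for all }a\text{ and all }p\in\delta(\eta a).\tag{4}
$$

After $\eta a$, bet $e(x)=V(\eta ax)/V(\eta)$, or $e\equiv1$ if $V(\eta)=0$. This bet is fair by (4). If $\nu$ raises an alarm on a consistent history, then $V=1$ there. Every transition of that history has positive probability under some admitted $p$, so (4) makes $V$ positive on all its prefixes. The wealth therefore telescopes to $1/V(x_0)\ge1/\alpha$. $\square$
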